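\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\title{How the Entropy Rate of a Large Moran Population Can Depend on Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Harper bounded the entropy rate of the $n$-type Moran process by $U=\frac{2n-1}{n}\log n$ and found that on the neutral landscape it increases with the mutation probability $\mu$. We determine how much of this behavior survives selection in large populations, for uniform mutation with $0<\mu<(n-1)/n$. We first find the sharp asymptotic lower bound $L(\mu)$ over all incentives. For $n\geq 3$, every continuous function lying strictly between $L$ and $U$ on a compact interval is then shown to be the limiting entropy rate of a single continuous positive fitness landscape, independent of $\mu$ and of the population size. This fails for two types: if the stationary distributions converge to point masses, exactly the strictly increasing functions among these occur. Finally, Fermi processes on linear landscapes approximate continuous curves between the bounds, with error $O(n^{-1/2})$ for a fixed Lipschitz constant.
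\end{abstract}

\maketitle

\section{Introduction}

Mutation supplies the variation that selection and drift remove, so one expects a population that mutates more often to be less predictable. Harper proposed measuring this unpredictability by the entropy rate of the Moran process, first for two types \cite{harper-inherent} and then for $n$ types and general incentives \cite{harper}. The second paper gives the upper bound $U=\frac{2n-1}{n}\log n$, which the neutral landscape attains in large populations. It shows that for the standard incentives the entropy rate vanishes with the mutation probability $\mu$ at fixed population size. It also states that on the neutral landscape the entropy rate increases with $\mu$. This leaves two questions. How small can selection make the entropy rate at a given mutation probability? And does monotonicity, or any weaker regularity in $\mu$, extend to other landscapes?

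We answer both in the large population limit, for uniform mutation with $0<\mu<(n-1)/n$. The least possible entropy rate is an explicit function $L(\mu)$, attained when every parent has the same type (Theorem \ref{thm:bounds}). With three or more types, nothing can be added to the two bounds. Any continuous curve strictly between them, on a compact interval of mutation probabilities, is exactly the limiting entropy rate of one continuous positive fitness landscape (Theorem \ref{thm:universal}). The landscape is not given the value of $\mu$. Instead, the frequencies of the types come to record it, and selection responds to the record. If the landscape may vary with the population size, we obtain a complete list of the pointwise limits (Corollary \ref{cor:baire}).

Three types are necessary. For two types there are continuous curves between the bounds that no sequence of growing populations approaches. Moreover, monotonicity does extend to all continuous two-type incentives for which the stationary distributions converge to point masses and the limiting curve is continuous and strictly between the bounds (Theorem \ref{thm:two}). Restricting to the linear landscapes emphasized in \cite{harper} does not restore monotonicity when there are many types, since Fermi processes of matrix games approximate continuous curves between the bounds with an explicit additive error (Theorem \ref{thm:games}).

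The closest later work appears to be that of Harper and Fryer \cite{harper-fryer}, which uses the bounds $0$ and $U$ and observes numerically that the entropy rate need not be monotone in the strength of selection. The effect of mutation on equilibria of deterministic game dynamics is studied in \cite{bauer, duong}. Our constructions belong to the tradition of Smale \cite{smale}, who embedded arbitrary dynamics in competition equations, and of Andrade, Frongillo and Piliouras \cite{andrade}, who did so approximately in matrix games. There one designs a single vector field. Here one landscape must control the stationary distributions of a whole family of processes, whose dependence on $\mu$ is fixed by the model. In a related spirit, Kelley \cite{kelley} constructs fitness functions that approximately prescribe the optimal mutation rate of an evolutionary algorithm. The mechanism behind Theorem \ref{thm:universal} is integral feedback, an idea from control theory that is known in biology through perfect adaptation \cite{yi}.

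\section{Preliminaries}

\subsection{The Incentive Process}

We use the model of \cite{harper}. Let $\Delta\subset\R^n$ be the probability simplex, with vertices $e_i$ and center $u$, and let $|\cdot|$ be the Euclidean norm. A population of size $N>n\geq 2$ is described by its vector of type frequencies $x\in\Delta$. An \emph{incentive}, which we take to be normalized, assigns to each state a distribution $\varphi(x)\in\Delta$ for the type of the next parent. For a fitness landscape $f:\Delta\to\R^n$, the Moran and Fermi processes have respectively
\[ \varphi_i(x)=\frac{x_if_i(x)}{\sum_j x_jf_j(x)} \quad (f>0), \qquad \varphi_i(x)=\frac{x_ie^{\beta f_i(x)}}{\sum_j x_je^{\beta f_j(x)}} \quad (\beta>0). \]
The landscape is linear if $f(x)=Ax$ for a game matrix $A$. Incentives and landscapes never depend on $\mu$.

An offspring mutates with probability $\mu$, to a uniformly chosen other type. Throughout, $0<\mu<(n-1)/n$, and $I$ denotes a compact interval of such values with positive length. Put
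\[ b=\frac{\mu}{n-1},\qquad \kappa=1-nb\in(0,1),\qquad m_i=(1-\kappa)u+\kappa e_i. \]
The type of the offspring has distribution $p(x)=(1-\kappa)u+\kappa\varphi(x)$. This lies in the simplex $\Delta_\mu=\{x\in\Delta: x_i\geq b \text{ for all } i\}$, whose vertices are the $m_i$. The offspring replaces a uniformly chosen individual. Since $p_i\geq b>0$, the chain is irreducible, and we write $\E$ for expectation under its stationary distribution. When convenient we use $\kappa$, which decreases with $\mu$, as the parameter. We let $J=[\kappa_0,\kappa_1]$ be its range on $I$, and $b_0$ the least value of $b$ on $I$.

\subsection{Transition Entropy and Entropy Rate}

For $j\neq k$, type $j$ replaces type $k$ with probability $p_jx_k$, and the state is unchanged with probability $p\cdot x$. With $\ell(t)=t\log t$ and $H$ the Shannon entropy, the entropy of one transition is
\begin{equation}\label{eq:Phi}
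\Phi(p,x)=-\sum_{j\neq k}\ell(p_jx_k)-\ell(p\cdot x)=H(p)+H(x)+\sum_i\ell(p_ix_i)-\ell(p\cdot x).
\end{equation}
It is concave in each argument, because the transition probabilities are linear in each. The entropy rate is $H_N(\mu)=\E\,\Phi(p(x),x)$, which is continuous in $\mu$.

Let $D(x)=\Phi(x,x)$, $v=e_1-u$, and $h(r)=D(u+rv)$ for $0\leq r\leq1$. Then $U=h(0)$. We define $L(\mu)=h(\kappa)=D(m_1)$. Explicitly, with $c=1-\mu$ and $q=c^2+\mu b$,
\begin{equation}\label{eq:L}
L(\mu)=-2\mu c\log(cb)-2(n-2)\mu b\log b-q\log q.
\end{equation}
Differentiation gives
\[ L'(\mu)=2\kappa\log\frac{q}{cb}+2(n-2)b\log\frac{c}{b}>0, \]
so $h'<0$ on $(0,1)$.

\subsection{Large Populations}

For a continuous incentive, an \emph{entire solution} is a solution $x:\R\to\Delta$ of $\dot x=p(x)-x$. Uniqueness for initial value problems is not assumed. Since an entire solution is bounded, it satisfies
\begin{equation}\label{eq:memory}
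x(t)=\int_0^\infty e^{-s}p(x(t-s))\,ds\in\Delta_\mu.
\end{equation}
We will often use the following \emph{barrier principle}. If a bounded Lipschitz function $G$ on $\R$ has $\dot G\leq-\eta<0$ almost everywhere on $\{G>G_0\}$, then $G\leq G_0$ everywhere. Otherwise $G$ would grow linearly backward in time.

The next proposition is a form of the standard deterministic approximation (see \cite{benaim}).

\begin{proposition}\label{prop:limit}
Fix a continuous incentive. Suppose that along a sequence $N\to\infty$ we have $\mu_N\to\mu\in I$ and the stationary distributions converge weakly to $\nu$. Then $\nu$-almost every point lies on an entire solution for $\mu$, $\int p\,d\nu=\int x\,d\nu$, and $H_N(\mu_N)\to\int\Phi(p(x),x)\,d\nu$.
\end{proposition}

\begin{proof}
Run the stationary chain for all integer times, place step $j$ at time $j/N$, and interpolate linearly. The paths are uniformly Lipschitz, so their laws are tight in $C(\R,\Delta)$. The increments have size $O(1/N)$ and conditional mean $(p(x)-x)/N$. For fixed $s<t$, the quantity $x(t)-x(s)-\int_s^t(p(x)-x)$ is therefore a sum of martingale differences of total variance $O(1/N)$, plus an error that vanishes by uniform continuity of $\varphi$. So every subsequential limit is almost surely an entire solution, and its value at time zero has law $\nu$. The other two claims follow by weak convergence, since $\E p=\E x$ for every $N$.
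\end{proof}

\section{The Possible Entropy Rates}

\subsection{Sharp Lower Bound}

Conditioning on the type that dies gives $H_N(\mu)\geq H(m_1)$. For small $\mu$ this is only about half of $L(\mu)\sim 2\mu\log(1/\mu)$. The larger bound does not hold state by state, since $\Phi(m_1,m_2)$ can be smaller than $L(\mu)$. We correct for this by a term whose stationary mean is nearly zero.

\begin{proposition}\label{prop:pointwise}
For all $p,x\in\Delta_\mu$,
\[ \Phi(p,x)\geq L(\mu)+\tfrac37\,(p-x)\cdot x+\tfrac1{63}\left(|m_1|^2-|x|^2\right). \]
\end{proposition}

\begin{proof}
By concavity in $p$ and symmetry we may take $p=m_1=(c,b,\dots,b)$, where $c=b+\kappa$. The difference of the two sides is $\Phi(m_1,x)+\frac49|x|^2$ plus an affine function of $x$. We claim that it is concave. If $\sum_k w_k=0$, the second derivative of $\Phi(m_1,\cdot)$ in the direction $w$ is $-Q$, where
\[ Q=\sum_k\frac{(1-p_k)w_k^2}{x_k}+\frac{\kappa^2w_1^2}{p\cdot x}. \]
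We need $Q\geq\frac89|w|^2$. Since $\sum_k(1-p_k)x_k+p\cdot x=1$, the Cauchy--Schwarz inequality gives
\[ Q\geq\Big(\sum_k(1-p_k)|w_k|+\kappa|w_1|\Big)^2=(1-b)^2\|w\|_1^2\geq2(1-b)^2|w|^2. \]
This suffices for $n\geq3$, where $b<1/3$. For $n=2$ and $w=(1,-1)$ we have
\[ Q\geq\frac b{x_1}+\frac c{x_2}+\kappa^2\geq(\sqrt b+\sqrt c)^2+\kappa^2=1+\sqrt{1-\kappa^2}+\kappa^2\geq2=|w|^2. \]

It remains to check the vertices. There is equality at $x=m_1$. At the other vertices the inequality says that $\delta=\Phi(m_1,m_1)-\Phi(m_1,m_2)$ is at most $\frac37\kappa^2$. By \eqref{eq:Phi},
\[ \delta=2\kappa\big(\ell(c)-\ell(b)\big)-\ell(b+\kappa c)+\ell(b+\kappa b)=\kappa\int_b^c\Big(1+\log\frac{t^2}{b+\kappa t}\Big)dt. \]
The function $t^2/(b+\kappa t)$ is convex, so its mean on $[b,c]$ is at most the mean of its endpoint values. We have $b+\kappa b=m_1\cdot m_2\geq2bc$ and $b+\kappa c=|m_1|^2\geq b^2+c^2$. With $\rho=b/c\leq1$, the sum of the endpoint values is therefore at most
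\[ \frac\rho2+\frac1{1+\rho^2}\leq\frac\rho2+1-\frac{\rho^2}2\leq\frac98. \]
Jensen's inequality gives $\delta\leq\kappa^2(1+\log\frac9{16})<\frac37\kappa^2$, since $\log\frac43=2\artanh\frac17>\frac27$.
\end{proof}

The upper estimate in the next theorem is an asymptotic form of Harper's bound. We include it because the remainder terms on both sides are needed for two types.

\begin{theorem}\label{thm:bounds}
There is a constant $C_n$, depending only on $n$, such that for every incentive, every $N$, and every $0<\mu<(n-1)/n$,
\[ L(\mu)+\frac1{63}\E\big||x|^2-|m_1|^2\big|-C_n\frac{\log N}{\sqrt N}\ \leq\ H_N(\mu)\ \leq\ U-\Big(\E|x-u|^2-\frac1N\Big)\log n. \]
For the constant incentive $\varphi=e_1$ we have $H_N(\mu)\to L(\mu)$. Hence $\lim_{N}\inf_\varphi H_N(\mu)=L(\mu)$.
\end{theorem}

\begin{proof}
The expected change of $|x|^2$ in one step is $\frac2N(p-x)\cdot x+\frac2{N^2}(1-p\cdot x)$. Its stationary mean is zero, so
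\begin{equation}\label{eq:stationary}
\E\,(p-x)\cdot x\geq-1/N.
\end{equation}
Apply Gibbs' inequality with reference probability $1/n^2$ for each change of state and $1/n$ for no change. This gives $\Phi(p,x)\leq(2-p\cdot x)\log n$, and the upper estimate follows from \eqref{eq:stationary} and $|x|^2=1/n+|x-u|^2$.

For the lower estimate we show that $x$ is usually close to $\Delta_\mu$. The type of an offspring can be generated by drawing it uniformly with probability $1-\kappa$, and from $\varphi(x)$ otherwise. Label the positions in the population and condition on the sequence of positions replaced. Once all have been replaced, each occupant, independently with probability $b$, received type $i$ from a uniform draw. So in stationarity $Nx_i$ stochastically dominates a binomial variable with parameters $N$ and $b$, and $\E(b-x_i)_+\leq\sqrt{b/N}$. The $\ell^1$ distance from $x$ to $\Delta_\mu$ is $\tau=2\sum_i(b-x_i)_+$, so $\E\tau\leq2\sqrt{n/N}$.

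On $\Delta_\mu$ we have $|x|\leq|m_1|$. Proposition \ref{prop:pointwise}, applied at a nearest point of $\Delta_\mu$, and the modulus of continuity of $\ell$ give at every state
\[ \Phi(p,x)\geq L(\mu)+\tfrac37(p-x)\cdot x+\tfrac1{63}\big||x|^2-|m_1|^2\big|-C_n'\,\tau\log(6/\tau). \]
The function $\tau\log(6/\tau)$ is increasing and concave on $[0,2]$. Taking expectations and using \eqref{eq:stationary} proves the lower estimate. Finally, for $\varphi=e_1$ the only entire solution is $x=m_1$, and Proposition \ref{prop:limit} applies.
\end{proof}

\subsection{Three or More Types}

At an equilibrium, $x-u=\kappa(\varphi(x)-u)$, so a point other than the center is an equilibrium for at most one mutation probability. With three types there is room to store $\kappa$ in the direction of $x-u$ and to set the entropy by its length. In the construction below, an angular coordinate $\theta$ serves as an estimate of $\kappa$, and it keeps moving until the estimate is correct.

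\begin{theorem}\label{thm:universal}
Let $n\geq3$, and let $g:I\to\R$ be continuous with $L<g<U$. There is a continuous landscape $f:\Delta\to(0,\infty)^n$, independent of $N$ and $\mu$, whose Moran process satisfies
\[ \lim_{N\to\infty}\ \max_{\mu\in I}|H_N(\mu)-g(\mu)|=0. \]
For each $\mu\in I$ its stationary distributions converge to a point mass. The same holds for the Fermi process on the landscape $\beta^{-1}\log f$.
\end{theorem}

\begin{proof}
\emph{The equilibria.} Regard $g$ as a function on $J$. Choose $\alpha\in(0,1/2)$ such that $h((1-\alpha)\kappa)<g(\kappa)<h(\alpha\kappa)$ on $J$. Let $w=\varepsilon(e_2-e_3)$ with $0<\varepsilon<\alpha/n$. Recall that $D$ is smooth in the interior of $\Delta$ and that $h'<0$ on $(0,1)$. If $\varepsilon$ is small, then for every $\kappa\in J$ the function $t\mapsto D(u+\kappa t(v+\kappa w))$ has negative derivative on $[\alpha,1-\alpha]$ and takes the value $g(\kappa)$ there. This defines a continuous function $B:J\to[\alpha,1-\alpha]$ such that
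\[ x^*(\kappa)=u+\kappa B(\kappa)(v+\kappa w)\qquad\text{satisfies}\qquad D(x^*(\kappa))=g(\kappa). \]
Extend $B$ to $\R$ by its endpoint values.

\emph{The landscape.} Since $B$ is bounded and uniformly continuous, there is a concave increasing bijection $\omega$ of $[0,\infty)$ with $|B(s)-B(t)|\leq\omega(|s-t|)$. Put $\sigma(d)=\alpha\sgn(d)\,\omega^{-1}(\alpha|d|/4)$. Define continuous functions on $\Delta$ by
\[ r=\frac{nx_1-1}{n-1},\qquad z=\frac{x_2-x_3}{2\varepsilon},\qquad\theta=\frac z{\max(r,\alpha\kappa_0)},\qquad d=r-\theta B(\theta), \]
and let $\psi$ be the point of $[0,1]$ nearest to $\theta+\sigma(d)$. Set
\[ \varphi^*(x)=u+B(\theta)(v+\psi w),\qquad f_i(x)=\frac{\varphi_i^*(x)}{\max(x_i,b_0)}. \]
Every coordinate of $\varphi^*$ is at least $\alpha/n-\varepsilon$, so $f$ is continuous and positive. For every $\mu\in I$ its Moran incentive equals $\varphi^*$ on $\Delta_\mu$.

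\emph{Entire solutions.} Fix $\kappa\in J$ and an entire solution. It lies in $\Delta_\mu$ by \eqref{eq:memory}, so
\[ \dot r=\kappa B(\theta)-r,\qquad\dot z=\kappa B(\theta)\psi-z. \]
Again by \eqref{eq:memory}, $\alpha\kappa\leq r\leq\kappa$ and $0\leq z\leq r$. Thus $\theta=z/r\in[0,1]$, and
\begin{equation}\label{eq:theta}
\dot\theta=\frac{\kappa B(\theta)}r(\psi-\theta),\qquad\alpha\leq\frac{\kappa B(\theta)}r\leq\frac1\alpha.
\end{equation}
Let $\delta=\sup_t|d(t)|$. We show that $\delta=0$. Since $|\psi-\theta|\leq|\sigma(d)|$, we have $|\dot\theta|\leq S$, where $S=\omega^{-1}(\alpha\delta/4)$. By \eqref{eq:memory} and Jensen's inequality,
\begin{equation}\label{eq:tracking}
|d-(\kappa-\theta)B(\theta)|=|r-\kappa B(\theta)|\leq\int_0^\infty e^{-s}\omega(Ss)\,ds\leq\omega(S)=\frac{\alpha\delta}4.
\end{equation}
Let $\eta>0$. When $\theta>\kappa+\delta/4+\eta$, inequality \eqref{eq:tracking} gives $d\leq-\alpha\eta$, and then \eqref{eq:theta} gives $\dot\theta\leq-\alpha\min(\sigma(\alpha\eta),\kappa)$. Likewise, when $\theta<\kappa-\delta/4-\eta$ we have $\dot\theta\geq\alpha\min(\sigma(\alpha\eta),1-\kappa)$. The barrier principle shows that $|\theta-\kappa|\leq\delta/4$ at all times. Now \eqref{eq:tracking} gives $\delta\leq\delta/4+\alpha\delta/4$, so $\delta=0$.

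It follows that $\theta=\psi=\kappa$ at all times. So $p=x^*(\kappa)$ along the solution, and $x=x^*(\kappa)$ by \eqref{eq:memory}. By Proposition \ref{prop:limit} and compactness, whenever $\mu_N\to\mu$ in $I$ the stationary distributions converge to the point mass at $x^*(\kappa)$ and $H_N(\mu_N)\to g(\mu)$. This is uniform convergence on $I$. The Fermi process on $\beta^{-1}\log f$ is the same Markov chain.
\end{proof}

Recall that a function is of Baire class one if it is a pointwise limit of continuous functions.

\begin{corollary}\label{cor:baire}
Let $n\geq3$ and $g:(0,(n-1)/n)\to\R$. There are incentives, one for each $N$, with $H_N(\mu)\to g(\mu)$ for every $\mu$ if and only if $g$ is of Baire class one and $L\leq g\leq U$. The incentives can be taken to be Moran incentives of continuous positive landscapes.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:bounds} and the continuity of $H_N$. Conversely, let continuous functions $g_j$ converge pointwise to $g$. After truncating them at $L$ and $U$ and moving them slightly toward $(L+U)/2$, we may assume that $L<g_j<U$. Apply Theorem \ref{thm:universal} to $g_j$ on compact intervals $I_j$ that increase to $(0,(n-1)/n)$. Choose $N_1<N_2<\cdots$ so that the $j$th landscape has error at most $1/j$ on $I_j$ for $N\geq N_j$, and use it for $N_j\leq N<N_{j+1}$.
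\end{proof}

\subsection{Two Types}

With two types the process is reversible, and this restricts its response to mutation.

\begin{theorem}\label{thm:two}
Let $n=2$, and let $\mathcal G$ be the set of continuous $g:I\to\R$ with $L<g<U$.
\begin{enumerate}
\item A function $g\in\mathcal G$ is strictly increasing if and only if there is a continuous incentive such that, for each $\mu\in I$, the stationary distributions converge to a point mass and $H_N(\mu)\to g(\mu)$. The incentive can be taken to come from a continuous positive landscape.
\item Some $g\in\mathcal G$ is not the pointwise limit of the entropy rates of any sequence of incentive processes with $N\to\infty$, even if the incentives vary arbitrarily with $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $y=x_1-x_2$ and $\chi=\varphi_1-\varphi_2\in[-1,1]$. Then $p_1-p_2=\kappa\chi$ and $D(x)=h(|y|)$. Let $\chi_j$ be the value of $\chi$ when $Nx_1=j$. By detailed balance (see \cite{claussen}), the stationary probability that $Nx_1=a$ is proportional to
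\[ \binom Na\prod_{j=0}^{a-1}\frac{1+\kappa\chi_j}{1-\kappa\chi_{j+1}}. \]
Let $\chi_{(N)}$ be the step function equal to $\chi_j$ on $[\frac{2j}N-1,\frac{2j+2}N-1)$. By Stirling's formula, this probability is proportional to $\exp(NV^N_\kappa(y)+O(\log N))$, where
\[ V_\kappa^N(y)=\int_0^y\big[\artanh(\kappa\chi_{(N)}(t))-\artanh t\big]\,dt. \]
So if $V^N_\kappa\to V_\kappa$ uniformly, the stationary distributions concentrate near the maximizers of $V_\kappa$.

(1) Let $r(\kappa)=h^{-1}(g(\kappa))\in(0,\kappa)$. Then $g$ is strictly increasing in $\mu$ exactly when $r$ is strictly increasing in $\kappa$. Suppose that it is. Define $\chi(r(\kappa))=r(\kappa)/\kappa$ for $\kappa\in J$, and extend $\chi$ by its endpoint values. For $\kappa\in J$, the drift $\kappa\chi(y)-y$ is positive for $y<r(\kappa)$ and negative for $y>r(\kappa)$. So $y=r(\kappa)$ is the only entire solution, and Proposition \ref{prop:limit} applies. As before, we can replace $\varphi$ by the Moran incentive of $f_i=\varphi_i/\max(x_i,b_0)$.

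Conversely, suppose that a continuous incentive has the stated properties. Then $V_\kappa$ is given by the integral above with $\chi$ in place of $\chi_{(N)}$. The limit point $y$ maximizes $V_\kappa$. It is interior because $V_\kappa'\to\mp\infty$ at $\pm1$, so $\kappa\chi(y)=y$. Hence $g(\kappa)=h(|y|)$, and $y=\pm r(\kappa)$. Thus $J$ is the union of the two closed sets
\[ J_\pm=\{\kappa\in J:\ \pm r(\kappa)\text{ maximizes }V_\kappa\}. \]
On $J_+$ we have $\chi(r(\kappa))=r(\kappa)/\kappa\geq\min r>0$. By uniform continuity there is $\eta>0$ such that $\chi>0$ between $r(\kappa)$ and $r(\kappa')$ whenever $\kappa,\kappa'\in J_+$ and $0<\kappa'-\kappa<\eta$. We add the two optimality inequalities, as in monotone comparative statics \cite{topkis}, to get
\[ \int_{r(\kappa)}^{r(\kappa')}\big[\artanh(\kappa'\chi(t))-\artanh(\kappa\chi(t))\big]\,dt\geq0. \]
The integrand is positive, so $r(\kappa')\geq r(\kappa)$. Equality is impossible because $\kappa=r/\chi(r)$ on $J_+$. Exchanging the types, and decreasing $\eta$ if necessary, gives the same conclusion on $J_-$. If $\kappa$ and $\kappa'$ lie in different sets, then by connectedness $[\kappa,\kappa']$ meets $J_+\cap J_-$, and we compare through a common point. So $r$ is strictly increasing.

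(2) Suppose that every $g\in\mathcal G$ is such a limit. Then any values strictly between the bounds, prescribed at finitely many points, are approximated by processes with arbitrarily large $N$. Take disjoint countable dense sets $S_0,S_1\subset J$. A diagonal argument gives a sequence of processes with $N\to\infty$ such that $H_N\to U$ on $S_0$ and $H_N\to L$ on $S_1$. By Theorem \ref{thm:bounds}, $y\to0$ in probability for $\kappa\in S_0$, and $|y|\to\kappa$ in probability for $\kappa\in S_1$.

Pass to a subsequence along which every power $\chi_{(N)}^j$ has a weak-$*$ limit $w_j$ in $L^\infty[-1,1]$. Then $|w_j|\leq1$, and $V^N_\kappa$ converges uniformly to the jointly continuous function
\[ V_\kappa(y)=\sum_{j\text{ odd}}\frac{\kappa^j}j\int_0^yw_j(t)\,dt-\int_0^y\artanh t\,dt. \]
On $S_0$ we have $\max V_\kappa=V_\kappa(0)=0$. On $S_1$ we have $\max V_\kappa=\max(V_\kappa(\kappa),V_\kappa(-\kappa))$. By continuity both identities hold on all of $J$. One of two closed sets that cover $J$ contains an interval. So after exchanging the types if necessary, $V_\kappa(\kappa)=\max V_\kappa=0$ on an open interval $J'$.

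For $y<\kappa$ in $J'$, the inequality $V_\kappa(\kappa)\geq V_\kappa(y)$ gives
\[ 0\leq\kappa\int_y^\kappa(1-w_1)\,dt\leq\int_y^\kappa(\artanh\kappa-\artanh t)\,dt=O\big((\kappa-y)^2\big). \]
Summing over fine partitions shows that $w_1=1$ almost everywhere on $J'$. Since $0\leq1-s^j\leq j(1-s)$ on $[-1,1]$, the same holds for every $w_j$. Fix $y_0\in J'$. Using $\int_0^\kappa\artanh t\,dt=\kappa\artanh\kappa+\frac12\log(1-\kappa^2)$, we find that for $\kappa\in J'$
\[ 0=V_\kappa(\kappa)=\sum_{j\text{ odd}}\frac{\kappa^j}j\Big(\int_0^{y_0}w_j\,dt-y_0\Big)-\frac12\log(1-\kappa^2). \]
The right side is a power series that converges on $(-1,1)$ and vanishes on an interval, so all of its coefficients vanish. But the coefficient of $\kappa^2$ is $1/2$.
\end{proof}

\section{Examples and Applications}

\subsection{Example: Three Types}

For $n=3$, formula \eqref{eq:L} gives $L(0.01)\approx0.125$, while $U\approx1.831$. So every continuous function from $[10^{-6},10^{-2}]$ to $[0.13,1.83]$ is the limiting entropy rate of a three-type Moran process. The limit may fall steadily from $1.83$ to $0.13$ as mutation becomes ten thousand times more frequent, or stay constant, or be nowhere differentiable. The convergence is uniform, so this affects finite populations as well. For every $j$ there is a landscape for which $H_N$ has at least $j$ local maxima for all sufficiently large $N$.

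\subsection{Application: Linear Landscapes}

The landscapes of Theorem \ref{thm:universal} are nonlinear. A matrix game can instead devote a few of its types to measuring $\mu$. A type that almost never reproduces has frequency close to $\mu/(n-1)$, and other rare types can turn this frequency into a piecewise linear function, as the hidden units of a rectified linear network do. Write $\omega_g$ for the modulus of continuity of $g$.

\begin{theorem}\label{thm:games}
There is an absolute constant $C$ with the following property. Let $k$ be an integer with $1\leq k\leq n/2-2$, let $\beta>0$, and let $g:I\to\R$ be continuous with $L\leq g\leq U$. Then there is an $n\times n$ game matrix, independent of $N$ and $\mu$, whose Fermi process satisfies
\[ \limsup_{N\to\infty}\ \max_{\mu\in I}|H_N(\mu)-g(\mu)|\leq\omega_g(1/k)+C\,\frac{k+\log n}n. \]
\end{theorem}

\begin{proof}
By rescaling the matrix we may take $\beta=1$. Divide $I$ into equal parts by points $\mu_0<\dots<\mu_k$. Let $T$ be the piecewise linear function whose value at $\mu_j$ is the first coordinate of $u+h^{-1}(g(\mu_j))v$. Then $1/n\leq T(\mu)\leq1-\mu$ at these points, and hence on $I$. Let $x'(\mu)\in\Delta$ have first coordinate $T(\mu)$ and all other coordinates equal. On $[\mu_j,\mu_{j+1}]$ the value $D(x')$ lies between $g(\mu_j)$ and $g(\mu_{j+1})$, because $h$ is monotone. So
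\begin{equation}\label{eq:interp}
|D(x'(\mu))-g(\mu)|\leq\omega_g(1/k).
\end{equation}
Write $T(\mu)=T(\mu_0)+\sum_{j=0}^{k-1}\gamma_j(\mu-\mu_j)_+$ on $I$.

Call type $2$ the sensor, types $3,\dots,k+2$ the relays, and the last $n'=n-k-2\geq n/2$ types the bulk. For positive parameters $K,\varepsilon,\Lambda$, put $\hat\mu=(n-1)x_2$ and $d_j=(x_{j+3}-x_2)/\varepsilon$ for $0\leq j<k$. Give the bulk types fitness $0$, and set
\[ f_1=K\Big(T(\mu_0)+\sum_j\gamma_jd_j-x_1\Big),\qquad f_2=-\Lambda,\qquad f_{j+3}=\Lambda(\hat\mu-\mu_j-d_j). \]
These functions are affine, so $f(x)=Ax$ on $\Delta$ for a matrix $A$. We will take $K$ large, then $\varepsilon$ small, then $\Lambda$ large. The estimates in Steps 1 to 3 are uniform over $\mu\in I$, entire solutions and time, and their constants may depend on $n$, $I$, $T$ and the parameters already fixed.

\emph{Step 1: the relays.} Fix $K$ and $\varepsilon\leq\kappa_0b_0/4$, and let $\Lambda\to\infty$. On an entire solution the bulk has mass at least $b$, so $\varphi_i\leq e^{f_i}/b$ for all $i$. Therefore $\varphi_2=o(1)$, and by \eqref{eq:memory} both $\hat\mu-\mu$ and its derivative are $o(1)$. Also
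\[ \dot d_j=\kappa\varphi_{j+3}/\varepsilon-d_j+o(1). \]
Fix $\eta>0$ and take $\Lambda$ large. When $d_j>(\mu-\mu_j)_++\eta$, we have $f_{j+3}\leq-\Lambda\eta/2$, and so $\dot d_j\leq-\eta/2$. By the barrier principle, $d_j\leq(\mu-\mu_j)_++\eta$ at all times.

Next let $G=\max_j(\hat\mu-\mu_j-d_j)$. When $G>\eta$, any relay attaining the maximum is a fittest type, because $f_1$ is bounded independently of $\Lambda$. For such a relay $\varphi_{j+3}\geq x_{j+3}\geq b$ and $d_j<\hat\mu<1$, so $\dot d_j\geq2$. Thus $\dot G\leq-1$ almost everywhere on $\{G>\eta\}$, and $G\leq\eta$ at all times. Finally $d_j\geq-o(1)$, since $x_{j+3}\geq b$. Together these bounds give $d_j=(\mu-\mu_j)_++o(1)$. Choose $\Lambda$ so that these errors and $\varphi_2$ are at most $\varepsilon$.

\emph{Step 2: the other types.} Fix $K>2/b_0$ and let $\varepsilon\to0$. By Step 1, the sensor and the relays have frequencies $b+O(\varepsilon)$, and $f_1=K(T(\mu)-x_1)+O(\varepsilon)$. For two bulk types, the bounded quantity $\rho=(x_i-x_j)/(x_i+x_j)$ satisfies $\dot\rho=-2b\rho/(x_i+x_j)$ on all of $\R$, so it vanishes. Hence the bulk frequencies are equal.

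Put $M=1-(k+1)b$, so that $x_1\in[b,M-b]$, and on this interval let
\[ \pi(s)=\frac{se^{K(T(\mu)-s)}}{se^{K(T(\mu)-s)}+M-s}. \]
The derivative of $\log(\pi/(1-\pi))$ is at most $2/b-K$, so $\pi$ is decreasing. Since $b+\kappa\leq M-b$, the equation $s=b+\kappa\pi(s)$ has a unique solution $s^*$, which is continuous in $\mu$. Let $x^*\in\Delta$ have first coordinate $s^*$, sensor and relay coordinates $b$, and equal bulk coordinates.

Let $\zeta=\varphi_2+\dots+\varphi_{k+2}$. Then $\varphi_1=\pi(x_1)+O(\varepsilon+\zeta)$, so almost everywhere
\[ \frac d{dt}|x_1-s^*|\leq-|x_1-s^*|+O(\varepsilon+\zeta). \]
By \eqref{eq:memory}, $\int_0^\infty e^{-s}\zeta(t-s)\,ds=\kappa^{-1}\sum_{i=2}^{k+2}(x_i(t)-b)=O(\varepsilon)$. Integrating the differential inequality gives $x=x^*+O(\varepsilon)$, and hence $p(x)=x^*+O(\varepsilon+\zeta)$. For any limit $\nu$ in Proposition \ref{prop:limit}, the identity $\int p\,d\nu=\int x\,d\nu$ gives $\int\zeta\,d\nu=O(\varepsilon)$. Since $\Phi$ is uniformly continuous,
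\begin{equation}\label{eq:emulate}
\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \max_{\mu\in I}|H_N(\mu)-D(x^*)|=0.
\end{equation}

\emph{Step 3: large $K$.} Fix $\eta>0$. If $s^*\geq T+\eta$, then $\pi(s^*)\leq e^{-K\eta}/b$, so $s^*\leq b+e^{-K\eta}/b$. This is impossible for large $K$, since $T>b$. If $s^*\leq T-\eta$, then $1-\pi(s^*)\leq e^{-K\eta}/b$, so $s^*\geq1-\mu-e^{-K\eta}/b$. This is also impossible for large $K$, since $T\leq1-\mu$. So as $K\to\infty$, the point $x^*$ converges uniformly on $I$ to the point $x^\circ$ of the same form with first coordinate $T$.

\emph{Step 4: the entropy lost to the sensor and relays.} The points $x^\circ$ and $x'$ both have first coordinate $T$, and their other coordinates are at most $(1-T)/n'\leq2/n$. Conditioned on the types other than the first, their entropies are therefore at least $\log n'$ and exactly $\log(n-1)$ respectively. So
\[ 0\leq H(x')-H(x^\circ)\leq\log\frac{n-1}{n'}\leq\frac{2(k+1)}n. \]
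For either point, \eqref{eq:Phi} and the inequality $x_1^2\log(|x|^2/x_1^2)\leq|x|^2-x_1^2$ give
\[ 0\leq2H(x)-D(x)=\sum_ix_i^2\log\frac{|x|^2}{x_i^2}\leq\sum_{i\geq2}x_i^2\Big(1+\log\frac1{x_i^2}\Big)\leq\frac{4(1+2\log n)}n. \]
Thus $|D(x^\circ)-D(x')|$ is at most an absolute constant times $(k+\log n)/n$. Choose $K$ and then $\varepsilon$ so that Step 3 and \eqref{eq:emulate} together contribute an error of at most $1/n$. The theorem now follows from \eqref{eq:interp}.
\end{proof}

For curves with a fixed Lipschitz constant, taking $k$ of order $\sqrt n$ gives error $O(n^{-1/2})$. On a fixed interval, the gap between the bounds is $U-L=2(1-\mu)\log n+O(1)$, and $L'=O(\log n)$. So for fixed $j$ the curve $L+(U-L)\sin^2(j\mu)$, which swings repeatedly from one bound to the other when $j$ is large, is matched by a matrix game to within $O(\sqrt{(\log n)/n})$.

\section{Discussion}

In a large population, mutation forces the entropy rate to be at least $L(\mu)$, and the form of the transitions keeps it at most $U$. With three or more types and general landscapes, these are the only constraints on a continuous limiting curve, apart from contact with the bounds. In particular, the monotonicity in \cite{harper} has no extension to all landscapes, not even in the weak form of bounded variation. The failure does not come from switching between competing equilibria, since each process in Theorem \ref{thm:universal} has only one.

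This bears on the use of entropy rates for inference suggested in \cite{harper}. In the large population limit, an entropy rate $E<U$ implies $\mu\leq L^{-1}(E)$ whatever the landscape, and this bound is best possible. On the other hand, with three or more types a comparison of two entropy rates does not reveal which population mutates faster, even if the two are known to share a landscape.

Our constructions give no rate of convergence in $N$, and the matrices of Theorem \ref{thm:games} have large entries. We have not determined which curves arise from matrix games with few types or bounded payoffs, or from two-type processes whose stationary distributions split between several equilibria.

\end{document}
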